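\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\Id}{Id}

\title{Orthogonal decomposition and local linear convergence of the
Douglas-Rachford algorithm for nonconvex feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hesse and Luke proved that the Douglas-Rachford algorithm converges locally
linearly for an affine subspace and a super-regular set whose intersection is
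strongly regular. We give a short proof of their theorem from the definitions,
with the same constants and on the same ball. Each iterate is split into its
components parallel and orthogonal to the subspace. Both components are
controlled by the cosine of the angle between the sets, and Pythagoras' theorem
combines the two bounds. Neither firm nonexpansiveness nor a coercivity estimate
is needed. The argument also yields every rate above this cosine, a threshold
that is attained for two lines.
\end{abstract}

\section{Introduction}

The local theory of projection algorithms for nonconvex sets rests on two kinds
of hypotheses: regularity of the individual sets, and regularity of the way they
meet. Lewis, Luke and Malick \cite{LLM} showed that super-regularity of one set
and strong regularity of the pair give local linear convergence of alternating
projections. Hesse and Luke \cite[Theorem 3.18]{HL} obtained the corresponding
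result for the Douglas-Rachford algorithm when the other set is an affine
subspace. Their theorem is the subject of this paper. Phan \cite{Phan} extended
it to two super-regular sets, and more general frameworks were developed in
\cite{DaoPhan,LTT}.

The shortest earlier proof known to us is Phan's streamlined version of the
original \cite[Theorem 4.5]{Phan}. Like the original, it has three parts.
First, regularity is passed from the sets to their projectors and reflectors,
then to the composition of the reflectors, and finally to the Douglas-Rachford
operator, which is shown to be almost firmly nonexpansive. Second, a theorem of
Kruger \cite{Kruger} is quoted to obtain local linear regularity of the pair.
Third, this is combined with an angle estimate to prove coercivity, that is, a
lower bound on the step length in terms of the distance to the intersection.

We estimate the distance from the new iterate to the intersection directly. Two
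lines of computation (Lemma \ref{l:step}) replace the first and third parts, and
a single minimization (Lemma \ref{l:proj}) replaces the quoted theorem. The
standard compactness argument that bounds the angle near the reference point is
the same as before. The proof relies on no result from the literature. It also
gives a better rate, which to our knowledge has not been stated for general
super-regular sets.

Both lemmas have antecedents. Splitting an iterate along a subspace and its
complement is the idea behind Spingarn's method of partial inverses
\cite{Spingarn}. Bauschke, Bello Cruz, Nghia, Phan and Wang
\cite[Theorem 4.1]{BBNPW} combined such a splitting with Pythagoras' theorem to
find the exact rate for two subspaces, and Lemma \ref{l:step} is a nonlinear
counterpart of their computation. Lemma \ref{l:proj} is an error bound of a kind
that also follows from Ioffe's slope criterion \cite{Ioffe}; see
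\cite[Theorem 5.1]{DIL}. We prove it with a penalty of exponent $p>1$, a device
familiar from Borwein and Preiss \cite{BP}, so that no nonsmooth calculus is
required.

After fixing notation, we treat a single step of the algorithm in Section
\ref{s:step}. Section \ref{s:conv} contains the contraction property of the
projector and the convergence theorem, followed by the case of two subspaces.

\subsection{Basics/Notation}

Let $\E$ be a Euclidean space and $\Ball_\delta$ its closed ball of radius
$\delta$ about the origin.

\begin{definition}[projectors, reflectors, normals]
For a nonempty closed set $\Omega\subset\E$, let $d(x,\Omega)$ be the distance
from $x$ to $\Omega$, let $P_\Omega x$ be the set of nearest points, and put
$R_\Omega x:=2P_\Omega x-x$. The \emph{proximal normal cone} at $a\in\Omega$ is
\[
N^P_\Omega(a):=\{t(x-a)\mid t\ge0,\ a\in P_\Omega x\}.
\]
The \emph{limiting normal cone} $N_\Omega(a)$ consists of all limits of vectors
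$u_k\in N^P_\Omega(a_k)$ with $a_k\to a$ in $\Omega$.
\end{definition}

By a diagonal argument, limits of vectors $u_k\in N_\Omega(a_k)$ with $a_k\to a$
also lie in $N_\Omega(a)$.

Throughout, $A\subset\E$ is closed, $B\subset\E$ is an affine subspace, and
$S:=A\cap B$. We translate the reference point $\hat x\in S$ to the origin.
Then $B$ is a linear subspace, and we write
\[
P:=P_B,\qquad Q:=\Id-P .
\]
Thus $\norm{Qx}=d(x,B)$, and $R_B=P-Q$ is a linear isometry. Since $S\subset B$,
Pythagoras' theorem gives
\begin{equation}\label{e:pyth}
d(x,S)^2=d(Px,S)^2+\norm{Qx}^2\qquad\forall x\in\E .
\end{equation}
In particular, $d(R_Bx,S)=d(x,S)$. Since $0\in S\subset A$, every point of
$P_Ax$ or $P_Sx$ lies within $\norm{x}$ of $x$, and so has norm at most
$2\norm{x}$.

\begin{definition}[Douglas-Rachford]
The \emph{Douglas-Rachford operator} is the set-valued mapping
\begin{equation}\label{e:DR}
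T_{DR}x:=\tfrac12(R_AR_Bx+x)=\{z+Qx\mid z\in P_AR_Bx\}.
\end{equation}
A \emph{Douglas-Rachford sequence} satisfies $x_{n+1}\in T_{DR}x_n$ for all
$n\ge0$.
\end{definition}

\begin{example}\label{ex:lines}
Let $A$ and $B$ be lines through $0$ in $\R^2$ at an angle
$\theta\in(0,\pi/2]$. Then $R_AR_B$ is a rotation by $2\theta$, so $T_{DR}$ is
$\cos\theta$ times a rotation by $\theta$. Each step multiplies the distance to
$S=\{0\}$ by exactly $\cos\theta$.
\end{example}

\subsection{A classical optimality condition}

We need Fermat's rule in the following form (cf.\ \cite[Theorem 6.12]{RW}), and
include its proof for completeness.

\begin{lemma}[Fermat's rule]\label{l:fermat}
If $a$ minimizes $g:\E\to\R$ over $A$ and $g$ is differentiable at $a$, then
$u:=-\nabla g(a)\in N_A(a)$.
\end{lemma}

\begin{proof}
For $t>0$ choose $a+w_t\in P_A(a+tu)$. From $\norm{w_t-tu}\le t\norm{u}$ we get
$\norm{w_t}\le2t\norm{u}$ and $\norm{w_t}^2\le2t\langle u,w_t\rangle$.
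Minimality of $a$ gives $\langle u,w_t\rangle\le o(t)$ as $t\downarrow0$. Hence
$w_t/t\to0$, and the vectors $u-w_t/t\in N^P_A(a+w_t)$ converge to $u$.
\end{proof}

\section{Orthogonal Decomposition of a Step}\label{s:step}

\subsection{Regularity of Sets}

\begin{definition}[super-regularity \cite{LLM}]
The set $A$ is \emph{super-regular} at $0$ if for each $\varepsilon>0$ there is
a $\delta>0$ such that
$\langle u,s-z\rangle\le\varepsilon\norm{u}\norm{s-z}$ whenever
$z,s\in A\cap\Ball_\delta$ and $u\in N_A(z)$.
\end{definition}

We use only the following special case of this inequality, called
$(\varepsilon,\delta)$-subregularity with respect to $S$ in \cite{HL}:
\begin{equation}\label{e:reg}
\langle u,s-z\rangle\le\varepsilon\norm{u}\norm{s-z}
\qquad\forall z\in A\cap\Ball_\delta,\ s\in S\cap\Ball_\delta,\ u\in N^P_A(z).
\end{equation}

\subsection{The Two Components}

The next lemma reduces the analysis of $T_{DR}$ to two bounds on the linear maps
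$P$ and $Q$.

\begin{lemma}[one step]\label{l:step}
Let \eqref{e:reg} hold with $\varepsilon\in[0,1)$, and let $\gamma\ge0$ satisfy
\begin{equation}\label{e:two}
d(Pz,S)\le\gamma\,d(z,S)\quad\text{and}\quad\norm{Qu}\le\gamma\norm{u}
\qquad\forall z\in A\cap\Ball_\delta,\ u\in N_A(z).
\end{equation}
Then
\[
d(x_+,S)\le\frac{\gamma}{\sqrt{1-\varepsilon}}\;d(x,S)
\qquad\forall x\in\Ball_{\delta/2},\ x_+\in T_{DR}x .
\]
\end{lemma}

\begin{proof}
Put $r:=R_Bx$, write $x_+=z+Qx$ with $z\in P_Ar$, and choose $s\in P_Sr$. Then
$z,s\in\Ball_\delta$ and $u:=r-z\in N^P_A(z)$. Since $Qx=-Qr=-Qz-Qu$, we have
\[
x_+=Pz-Qu .
\]
By \eqref{e:pyth} and \eqref{e:two},
\[
d(x_+,S)^2=d(Pz,S)^2+\norm{Qu}^2
\le\gamma^2\bigl(\norm{z-s}^2+\norm{u}^2\bigr).
\]
On the other hand, $d(x,S)=\norm{r-s}$, so \eqref{e:reg} gives
\[
d(x,S)^2=\norm{z-s}^2+\norm{u}^2-2\langle u,s-z\rangle
\ge(1-\varepsilon)\bigl(\norm{z-s}^2+\norm{u}^2\bigr).\qedhere
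\]
\end{proof}

\section{Linear Convergence}\label{s:conv}

It remains to obtain \eqref{e:two} with $\gamma<1$. This is where the way the
sets meet enters.

\subsection{Regularity of the Intersection}

\begin{definition}[strong regularity]\label{d:strong}
The pair $\{A,B\}$ is \emph{strongly regular} at $0$ if
$N_A(0)\cap-N_B(0)=\{0\}$. As $N_B(0)=B^\perp$, this says exactly that
\[
\bar c:=\max\{\norm{Qu}\mid u\in N_A(0),\ \norm{u}\le1\}<1 .
\]
\end{definition}

For the equivalent definition by translations, see Remark \ref{r:kruger}. The
rate in \cite{HL} is expressed through $\varepsilon$ and two further constants.
The first is a number $c$ such that $\langle u,v\rangle\ge-c$ for all normals
$u$ to $A$ and $v$ to $B$ of norm at most one, taken at points of
$\Ball_\delta$. Since $v$ ranges over the unit ball of $B^\perp$, this means
\begin{equation}\label{e:angle}
\norm{Qu}\le c\norm{u}\qquad\forall a\in A\cap\Ball_\delta,\ u\in N_A(a).
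\end{equation}
The second is a constant $\kappa$ of \emph{local linear regularity}:
\begin{equation}\label{e:lin}
d(x,S)\le\kappa\max\{d(x,A),d(x,B)\}\qquad\forall x\in\Ball_\delta .
\end{equation}
We always take $\kappa\ge1$. This loses nothing, since \eqref{e:lin} with
$\kappa<1$ forces $\Ball_\delta\subset S$, and then $T_{DR}$ is the identity on
$\Ball_\delta$.

Condition \eqref{e:angle} is the second inequality in \eqref{e:two}. We now show
that it implies the first, with the same constant.

\begin{lemma}[contraction of the projector]\label{l:proj}
If \eqref{e:angle} holds with $c\ge0$, then
\[
d(Pz,S)\le c\,d(z,S)\qquad\forall z\in A\cap\Ball_{\delta/2}.
\]
\end{lemma}

\begin{proof}
Put $D:=d(Pz,S)$ and $h:=\norm{Qz}$. We may assume $D>0$. Then $h>0$, since
otherwise $Pz=z\in S$. For $p>1$ the function
\[
g(y):=\norm{Qy}+h\left(\frac{\norm{Py-Pz}}{D}\right)^{p}
\]
is continuous and has bounded level sets. Let $a$ minimize $g$ over $A$, taking
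$a=z$ if $z$ is a minimizer. Either $a=z$ or $g(a)<g(z)=h$, and in both cases
\[
\norm{Pa-Pz}<D,\qquad\norm{Qa}\le h .
\]
As $D\le\norm{Pz}$, these bounds give $\norm{a}\le2\norm{z}\le\delta$. The first
also gives $Pa\notin S$, and hence $Qa\ne0$. So $g$ is differentiable at $a$,
and $u:=-\nabla g(a)\in N_A(a)$ by Lemma \ref{l:fermat}. The gradients of the two
terms of $g$ lie in $B^\perp$ and $B$ respectively, whence $\norm{Qu}=1$ and
$\norm{Pu}\le ph/D$. Now \eqref{e:angle} yields $1\le c^2(1+p^2h^2/D^2)$.
Letting $p\downarrow1$ and using \eqref{e:pyth}, we obtain
$D^2\le c^2(D^2+h^2)=c^2d(z,S)^2$.
\end{proof}

\subsection{Linear Convergence of Douglas-Rachford}

Part (i) below is what the two lemmas give directly. Part (ii) is the theorem of
Hesse and Luke, for every admissible choice of their constants.

\begin{theorem}\label{t:main}
Let $B$ be a subspace, let $A$ be closed and super-regular at
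$0\in S=A\cap B$, and let $\{A,B\}$ be strongly regular at $0$.
\begin{enumerate}[(i)]
\item For every $q\in(\bar c,1)$ there is a $\rho>0$ such that
\begin{equation}\label{e:rate}
d(x_+,S)\le q\,d(x,S)\qquad\forall x\in\Ball_\rho,\ x_+\in T_{DR}x .
\end{equation}
\item There are $\delta>0$, $c\in(0,1)$, $\kappa\ge1$ and $\varepsilon\ge0$
satisfying \eqref{e:reg}, \eqref{e:angle}, \eqref{e:lin} and
\begin{equation}\label{e:small}
\frac{1-c}{\kappa^2}>2\varepsilon+2\varepsilon^2 .
\end{equation}
For any such constants, \eqref{e:rate} holds with $\rho=\delta/2$ and
\[
q=\tilde c:=\sqrt{1+2\varepsilon+2\varepsilon^2-\frac{1-c}{\kappa^2}}<1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c\in(\bar c,1)$. Then \eqref{e:angle} holds for some $\delta>0$. Otherwise
there would be points $a_k\to0$ in $A$ and unit vectors $u_k\in N_A(a_k)$ with
$\norm{Qu_k}>c$, and a cluster point of $(u_k)$ would contradict the definition
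of $\bar c$. By Lemma \ref{l:proj}, \eqref{e:two} therefore holds with
$\gamma=c$ for all small $\delta$.

(i) Choose $c\in(\bar c,q)$ and $\varepsilon\in(0,1)$ with
$c/\sqrt{1-\varepsilon}\le q$. By super-regularity, \eqref{e:reg} also holds for
all small $\delta$. Apply Lemma \ref{l:step}.

(ii) Fix $c\in(\bar c,1)$ and put $\sigma:=\sqrt{1-c^2}$. By \eqref{e:pyth} and
\eqref{e:two}, $\sigma\,d(z,S)\le\norm{Qz}$ for all $z\in A$ near $0$. For $x$
near $0$ and $z\in P_Ax$ this gives
\[
d(x,S)\le\norm{x-z}+\frac{\norm{Qz}}{\sigma}
\le d(x,A)+\frac{d(x,A)+d(x,B)}{\sigma}.
\]
So \eqref{e:lin} holds with $\kappa=1+2/\sigma$ for all small $\delta$. Choose
$\varepsilon>0$ satisfying \eqref{e:small}, and decrease $\delta$ until
\eqref{e:reg} holds as well. This proves existence.

Now let $\delta,c,\kappa,\varepsilon$ be any constants as in the statement. By
\eqref{e:pyth} and \eqref{e:lin},
$d(Pz,S)^2\le(1-\kappa^{-2})\,d(z,S)^2$ for $z\in A\cap\Ball_\delta$. Hence
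\eqref{e:two} holds with
\[
\gamma^2:=1-\frac{1-c}{\kappa^2}\ge\max\{1-\kappa^{-2},\,c^2\}.
\]
Since \eqref{e:small} forces $\varepsilon<1/2$, we have
$\gamma^2/(1-\varepsilon)\le\gamma^2+2\varepsilon\le\tilde c^{\,2}$. Apply Lemma
\ref{l:step} once more.
\end{proof}

Convergence of the iterates follows by the usual summation argument
(cf.\ \cite[Proposition 2.11]{Phan}).

\begin{corollary}[convergence of the iterates]\label{c:iter}
Suppose \eqref{e:rate} holds with $q\in[0,1)$. Then every Douglas-Rachford
sequence with $\norm{x_0}\le(1-q)\rho/3$ converges to a point $\bar x\in S$, and
\[
\norm{x_n-\bar x}\le\frac{2q^n}{1-q}\,d(x_0,S)\qquad\forall n\ge0 .
\]
\end{corollary}

\begin{proof}
For $x_+=z+Qx$ as in \eqref{e:DR} we have $x-x_+=Qx+(R_Bx-z)$, so
\[
\norm{x-x_+}\le d(x,B)+d(R_Bx,A)\le2\,d(x,S).
\]
If $x_0,\dots,x_n\in\Ball_\rho$, then $\norm{x_{k+1}-x_k}\le2q^kd(x_0,S)$ for
$k\le n$, and thus $\norm{x_{n+1}}\le3\norm{x_0}/(1-q)\le\rho$. By induction the
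bound on the steps holds for all $k$. Summing it gives convergence and the
stated estimate. The limit lies in $S$ because $d(x_n,S)\to0$.
\end{proof}

\begin{remark}[strong regularity via translations]\label{r:kruger}
Following Kruger, \cite{HL} introduces strong regularity by requiring
$\alpha,\delta>0$ such that
\[
(A-a-e_1)\cap(B-b-e_2)\cap\Ball_t\ne\emptyset
\]
whenever $t\in(0,\delta]$, $a\in A\cap\Ball_\delta$, $b\in B\cap\Ball_\delta$
and $e_1,e_2\in\Ball_{\alpha t}$. This is known to be equivalent to Definition
\ref{d:strong}. To apply Theorem \ref{t:main} under this hypothesis, only the
easy implication is needed, and we verify it here.

Let $u\in N^P_A(a)$ be a unit vector, with $a\in A\cap\Ball_\delta$. Then
$a\in P_A(a+\tau u)$ for some $\tau>0$, that is,
$2\tau\langle u,y-a\rangle\le\norm{y-a}^2$ for all $y\in A$. Taking
$e_1=\alpha tu$ and $b=e_2=0$ gives $w\in B\cap\Ball_t$ with
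$y:=a+\alpha tu+w\in A$. Hence
$2\tau t(\alpha-\norm{Pu})\le(1+\alpha)^2t^2$, and letting $t\downarrow0$ shows
$\norm{Pu}\ge\alpha$. Passing to limits, $\norm{Pu}\ge\alpha\norm{u}$ on
$N_A(0)$, so $\bar c<1$.
\end{remark}

\begin{remark}[order of the reflectors]
If one reflects first across $A$, then $x_+=Pz+Qu$ with $z\in P_Ax$ and
$u=x-z$. The proof of Lemma \ref{l:step} applies with $r=x$, so Theorem
\ref{t:main} holds for this order too. This agrees with the observation of
Bauschke and Moursi \cite{BM} that the two operators are conjugate under $R_B$.
\end{remark}

\subsection{Douglas-Rachford on Subspaces}

For two subspaces the estimates are global. We recover the characterization
given in \cite{HL}, together with the rate found in \cite{BBNPW}.

\begin{corollary}
Let $A$ and $B$ be linear subspaces. Every Douglas-Rachford sequence converges
to a point of $A\cap B$ if and only if $A^\perp\cap B^\perp=\{0\}$. In that case
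the convergence is linear with rate $\bar c<1$.
\end{corollary}

\begin{proof}
Here $N_A(a)=A^\perp$ for all $a\in A$, so \eqref{e:reg} and \eqref{e:angle}
hold for every $\delta$ with $\varepsilon=0$ and $c=\bar c$. If
$A^\perp\cap B^\perp=\{0\}$, then $\bar c<1$. Lemmas \ref{l:step} and
\ref{l:proj} give \eqref{e:rate} with $q=\bar c$ for every $\rho$, and Corollary
\ref{c:iter} applies. Conversely, a nonzero $v\in A^\perp\cap B^\perp$ satisfies
$R_AR_Bv=v$, and so is a fixed point of $T_{DR}$ outside $A\cap B$.
\end{proof}

\begin{example}[Example \ref{ex:lines} revisited]
For two lines $\bar c=\cos\theta$, so the threshold $\bar c$ in Theorem
\ref{t:main}(i) cannot be lowered in general. Points on the bisector show that
$\kappa\ge1/\sin(\theta/2)$. For $\theta=\pi/4$ every admissible $\tilde c$
therefore exceeds $0.97$, whereas $\bar c=1/\sqrt2<0.71$.
\end{example}

\section{Concluding Remarks}

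The two regularity hypotheses play separate roles in the proof. Strong
regularity alone makes $P$ contract the distance from points of $A$ to $S$, and
makes $Q$ contract the normals to $A$. Super-regularity serves only to compare
$\norm{z-s}^2+\norm{u}^2$ with $d(x,S)^2$. The constant $\kappa$ is not needed
for convergence, and appears only in order to reproduce the rate of \cite{HL}.

The argument depends on $B$ being affine, and it does not reprove Phan's
extension to two super-regular sets. Indeed, the analogue of Theorem
\ref{t:main}(i) fails in that setting. The half-planes
$A=\{\xi\in\R^2\mid\xi_1+\xi_2\le0\}$ and $B=\{\xi\in\R^2\mid\xi_2\le0\}$ satisfy
$\langle u,v\rangle\ge0$ for all normals $u$ to $A$ and $v$ to $B$, which
corresponds to $\bar c=0$. Yet for $t>0$ the step from $(t,t)$ to
$T_{DR}(t,t)=(t,0)$ only halves the distance to $A\cap B$.

\end{document}
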